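\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dh}{\widehat{D}}
\newcommand{\Dt}{\widetilde{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Sharp Variance Result for Phi-Divergence Estimation using Data Dependent Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
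The $\phi$-divergence between two distributions on $\R^d$ can be estimated from $n$ samples of each by cutting the space, one coordinate after another, into $m$ hyperrectangles of equal empirical mass. We ask how well this estimator concentrates around its own mean. For distributions with a bounded likelihood ratio, we determine the largest variance up to constant factors, in every dimension and for all large $m$ and $n/m$. It is not monotone in $m$ when $d\le2$, and it is of constant order for all $m\ge\sqrt n$ when $d\ge3$. We also show that partitioning the pooled sample and averaging over cyclic shifts gives exponential concentration at scale $n^{-1/2}$, for every $m$ and all distributions.
\end{abstract}

\section{Introduction}
Let $P\ll Q$ be probability measures on $\R^d$, and let $\phi$ be a convex function on $[0,\infty)$. The associated $\phi$-divergence is
\begin{equation}
D_\phi(P\|Q)=\int_{\R^d}\phi\left(\frac{dP}{dQ}\right)dQ.
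\end{equation}
Standard examples are the Kullback-Leibler (KL) and $\chi^2$ divergences and the Hellinger and total variation distances. The error of an estimator of $D_\phi(P\|Q)$ consists of a bias and a fluctuation around the mean. The fluctuation determines whether two independent data sets give the same estimate, and hence whether a ranking of features or a kernel matrix computed from estimated divergences is reproducible.

We first recall what is known about this fluctuation. \citet{liu2012} proved exponential concentration for a kernel estimator of two-dimensional mutual information. \citet{singh2014} showed that kernel plug-in estimators of integral functionals with a Lipschitz integrand satisfy
\begin{equation}\label{eqn:subgauss}
\PP\big\{|\Dh-\E\Dh|>\varepsilon\big\}\le 2\exp(-cn\varepsilon^2),
\end{equation}
where $c$ depends on neither the bandwidth nor the densities. \citet{stein2026} gave a deviation bound for a univariate rank histogram estimator, in which the scale $n^{-1/2}$ is multiplied by the number of bins.

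\citet{wang2005} estimated the KL divergence on the line with intervals holding equal numbers of samples from $Q$, and proved strong consistency. \citet{silva2010} proved consistency for multivariate data dependent partitions, including the nested partition of \citet{gessaman1970}. \citet{luo2018} analyzed this nested partition for general $\phi$. For Lipschitz densities with power law tails and bounded ratio, they gave numbers of samples and hyperrectangles that make the total error small with high probability. These results do not separate the fluctuation from the bias. To our knowledge, it has not been asked whether the partition estimator obeys \eqref{eqn:subgauss}, or how large its variance can be.

In this paper, we show that the largest variance of this estimator, over pairs with a bounded likelihood ratio, is of exact order
\begin{equation}\label{eqn:v}
v_d(n,m):=\begin{cases}
\min\{m^2/n,\; n/m^2\} & \text{if } d=1,\\
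\min\{m^2/n,\; 1,\; n^2/m^3+m/n\} & \text{if } d=2,\\
\min\{m^2/n,\; 1\} & \text{if } d\ge3
\end{cases}
\end{equation}
(Theorem~\ref{thm:main}). Thus \eqref{eqn:subgauss} fails, and the customary choice $m\approx\sqrt n$ is a worst choice in every dimension. The reason is that neighboring cuts move together, and a displacement of the cuts in one coordinate can be amplified by a factor of order $m^{1/d}$ in the next. Inequality \eqref{eqn:subgauss} fails even under the regularity conditions of \citet{luo2018} with fixed constants (Theorem~\ref{thm:smooth}). Finally, we give a modified estimator that satisfies \eqref{eqn:subgauss} with no condition on $m$, $P$ or $Q$ (Theorem~\ref{thm:shift}).

\section{The Data Dependent Partition Method and its Variance}\label{sec:method}
Let $\{\bs X_i\}_1^n$ and $\{\bs Y_i\}_1^n$ be independent i.i.d.\ samples from $P$ and $Q$, with empirical measures $P_n$ and $Q_n$. Throughout,
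\[
m=b^d,\qquad n=km
\]
for integers $b\ge2$ and $k\ge1$. The only $0$-level hyperrectangle is $\R^d$. For $i=1,\dots,d$, each $(i-1)$-level hyperrectangle $A$ holds $N=n/b^{i-1}$ samples from $Q$. Its \emph{cuts} $a_1<\dots<a_{b-1}$ are the order statistics of ranks $N/b,\dots,(b-1)N/b$ of their $i$-th coordinates. With $a_0=-\infty$ and $a_b=\infty$, the sets $A\cap\{a_{l-1}<x_i\le a_l\}$, $l\in[b]$, are $i$-level hyperrectangles. An $i$-level hyperrectangle is thus specified by an index $(l_1,\dots,l_i)\in[b]^i$. This is Algorithm~1 of \citet{luo2018}, with each cut placed at a sample. Let $\mathcal I$ be the set of $d$-level hyperrectangles. The estimator is
\begin{equation}
\Dh=\sum_{I\in\mathcal I}\phi\left(\frac{P_n(I)}{Q_n(I)}\right)Q_n(I)=\frac1m\sum_{I\in\mathcal I}\phi\big(mP_n(I)\big).
\end{equation}

\begin{assumption}\label{ass:phi}
The function $\phi$ is convex and $K$-Lipschitz on $[0,\infty)$, and it is not affine on any neighborhood of $1$.
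\end{assumption}

This assumption is in force unless stated otherwise. It holds for the total variation distance. The KL, Hellinger and $\chi^2$ divergences are covered by Corollary~\ref{cor:kl}.

\begin{definition}
For $L>1$, let $\mathscr P_L$ be the set of pairs $(P,Q)$ with densities satisfying $q/L\le p\le Lq$. The \emph{worst-case variance} is $V_d(n,m):=\sup_{(P,Q)\in\mathscr P_L}\Var\Dh$.
\end{definition}

Table~\ref{tab:rates} lists the orders that we will prove.

\begin{table}[ht]
\centering
\caption{Order of the worst-case variance when $m\asymp n^\gamma$}\label{tab:rates}
\medskip
\begin{tabular}{lcccc}
\hline\hline
 & $0<\gamma\le1/2$ & $1/2\le\gamma\le2/3$ & $2/3\le\gamma\le3/4$ & $3/4\le\gamma<1$\\
\hline
$d=1$ & $n^{2\gamma-1}$ & $n^{1-2\gamma}$ & $n^{1-2\gamma}$ & $n^{1-2\gamma}$\\
$d=2$ & $n^{2\gamma-1}$ & $1$ & $n^{2-3\gamma}$ & $n^{\gamma-1}$\\
$d\ge3$ & $n^{2\gamma-1}$ & $1$ & $1$ & $1$\\
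\hline\hline
\end{tabular}
\end{table}

Positive constants $c$ and $C$ depend only on $d$, $L$ and $\phi$, and $\|Z\|_2=(\E Z^2)^{1/2}$. Adding a constant to $\phi$ does not change the variance, so we take $\phi(0)=0$. Then $|\phi(u)|\le Ku$ and $|\Dh|\le K$. In Sections~\ref{sec:cuts}--\ref{sec:main} we assume $(P,Q)\in\mathscr P_L$ and $b,k\ge\max\{8,2d\}$.

We use the Efron-Stein inequality in the following form \citep{blm2013}: if $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$-th of them, then $\Var Z\le\sum_j\E(Z-Z_j)^2$. Moving one $\bs X_j$ changes $\Dh$ by at most $2K/n$. Therefore
\begin{equation}\label{eqn:split}
\Var G\le\Var\Dh\le\Var G+\frac{4K^2}{n},\qquad G:=\E\big[\Dh\,\big|\,\{\bs Y_i\}_1^n\big]=\frac1m\sum_{I\in\mathcal I}\psi\big(mP(I)\big),
\end{equation}
where $\psi(u):=\E\phi(\Bin(n,u/m)/k)$ satisfies
\begin{equation}\label{eqn:psi}
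|\psi(u)|\le Ku,\qquad |\psi(u)-\phi(u)|\le K\sqrt{u/k}.
\end{equation}
Any variance beyond order $1/n$ is thus caused by the partition. Upper bounds are given in Sections~\ref{sec:cuts} and~\ref{sec:upper}, and lower bounds in Section~\ref{sec:lower}.

\section{A convergence rate of the cuts}\label{sec:cuts}
In this section, we bound the fluctuation of the cuts and deduce a variance bound for every dimension. Let $\F_i$ be the $\sigma$-field that records, for each cut in the first $i$ coordinates, the sample defining it. Once these samples are fixed, the event that they define the cuts only prescribes how many other samples fall in each $i$-level hyperrectangle. Hence, given $\F_i$, the other samples in an $i$-level hyperrectangle $A$ are i.i.d.\ with law $Q(\cdot|A)$, independently for different $A$. This is the classical property of statistically equivalent blocks \citep{tukey1947}. At most $i$ samples in $A$ define cuts.

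\begin{lemma}[The error of the cuts]\label{lem:cuts}
Let $A$ be the $(i-1)$-level hyperrectangle with a given index, let $a_l$ be its cuts, and let $F_A$ be the distribution function of $x_i$ under $Q(\cdot|A)$.
\begin{itemize}
\item[\emph{(a)}] For $0\le l'<l\le b$,
$\;\E\big[\big(bF_A(a_l)-bF_A(a_{l'})-(l-l')\big)^2\,\big|\,\F_{i-1}\big]\le C(l-l')b^i/n$.
\item[\emph{(b)}] The $i$-level hyperrectangle $A'$ with any given index satisfies $\|b^iQ(A')-1\|_2\le Ck^{-1/2}$.
\item[\emph{(c)}] $\big\|\sum_{I\in\mathcal I}|P_n(I)-P(I)|\big\|_2\le k^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Of the $N=n/b^{i-1}$ samples in $A$, a number $N'>N-d$ are conditionally i.i.d. Applying $F_A$ to their $i$-th coordinates gives uniform order statistics $U_{(r)}$, and $U_{(lN/b-d)}\le F_A(a_l)\le U_{(lN/b)}$ for $0<l<b$. So $F_A(a_l)-F_A(a_{l'})$ lies between two uniform spacings of orders $r=(l-l')N/b+O(1)$. Such a spacing has mean $r/(N'+1)=(l-l')/b+O(1/N)$ and variance at most $r/(N'+1)^2$. This proves (a).

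(b) The variable $b^iQ(A')$ is a product of $i$ factors of the form $bF_A(a_l)-bF_A(a_{l-1})$, one for each level. By (a), each factor has conditional mean square distance at most $C/k$ from $1$, given the earlier levels. The claim follows by induction on $i$.

(c) The partition is independent of $P_n$, so the squared norm is at most $m\E\sum_I(P_n(I)-P(I))^2\le m/n$.
\end{proof}

\begin{lemma}\label{lem:general}
$V_d(n,m)\le C\min\{m^2/n,1\}$.
\end{lemma}
\begin{proof}
Let $\zeta$ be the supremum of $|P_n-P|+|Q_n-Q|$ over all hyperrectangles. By \citet{kiefer1961}, the uniform error of a $d$-variate empirical distribution function exceeds $t$ with probability at most $Ce^{-nt^2}$. Hence $\E\zeta^2\le C/n$.

Build a deterministic partition in the same way from the conditional quantiles of $Q$, and let $A^*$ denote its hyperrectangle with the same index as $A$. We claim that $Q(A\triangle A^*)\le(3^i-1)\zeta$ at level $i$. Suppose this holds at level $i$. Corresponding cuts satisfy
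\[
Q_n(A\cap\{x_{i+1}\le a_l\})=lb^{-i-1}=Q(A^*\cap\{x_{i+1}\le a_l^*\}),
\]
so the part of $A^*$ between $a_l$ and $a^*_l$ has $Q$-measure at most $3^i\zeta$. The claim at level $i+1$ follows because $(3^i-1)+2\cdot3^i=3^{i+1}-1$. Consequently
\[
\Big|\Dh-\frac1m\sum_{I}\phi\big(mP(I^*)\big)\Big|\le K\sum_I|P_n(I)-P(I^*)|\le K(1+3^dL)m\zeta .
\]
Together with $|\Dh|\le K$, this proves the lemma.
\end{proof}

\section{Upper bounds of the variance in dimensions one and two}\label{sec:upper}
In this section, we improve Lemma~\ref{lem:general} when $d\le2$ and $b\ge k$. The idea is that, away from the extremes, the rank of a sample is nearly uniform modulo $k$. A sum over the cuts can then be compared with an average over all samples. Write $e(u)=\exp(2\pi\mathrm{i}u)$, let $\langle t\rangle$ be the distance from $t$ to $k\mathbb Z$, and put
\[
\omega_i:=k\bs 1\{k\mid i\}-1=\sum_{t=1}^{k-1}e(ti/k).
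\]

\begin{proposition}\label{prop:char}
For a probability vector $(z_s)$ and integers $(t_s)$,
\[
\Big|\sum_sz_se(t_s/k)\Big|\le\exp\Big(-\frac8{k^2}\sum_{s<s'}z_sz_{s'}\langle t_s-t_{s'}\rangle^2\Big).
\]
\end{proposition}
\begin{proof}
The square of the left side equals $1-4\sum_{s<s'}z_sz_{s'}\sin^2(\pi(t_s-t_{s'})/k)$. Now use $|\sin(\pi t/k)|\ge2\langle t\rangle/k$ and $1-u\le\exp(-u)$.
\end{proof}

\begin{lemma}[Dimension one]\label{lem:up1}
If $m\ge k$, then $V_1(n,m)\le Ck/m$.
\end{lemma}
\begin{proof}
After applying the distribution function of $Q$, we may assume that $Q$ is uniform on $[0,1]$. Let $U_{(i)}$ be the order statistics of its sample, with $U_{(i)}=0$ for $i<1$ and $U_{(i)}=1$ for $i>n$. For $i\in[n-k]$, put
\[
S_i=U_{(i+k)}-U_{(i)},\qquad \xi_i=\psi\big(mP((U_{(i)},U_{(i+k)}])\big).
\]
Then $|\xi_i|\le KLmS_i$ and $\E(mS_i)^2\le2$. Up to terms from the two end intervals, of norm at most $C/m$, the variable $G$ equals $G_0+G_1$, where
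\[
G_0=\frac1n\sum_i\xi_i,\qquad G_1=\frac1n\sum_i\omega_i\xi_i .
\]
Delete the sample of rank $r$ and recompute $G_0$, keeping $k$, $m$, $\psi$ and the factor $1/n$. At most $2k+1$ terms are removed or added, each bounded by $KLm(U_{(r+k)}-U_{(r-k)})$. The Efron-Stein inequality gives $\Var G_0\le Ck^2/n=Ck/m$.

It remains to bound $\E G_1^2$. Any $k$ consecutive values of $|\omega_i|$ sum to at most $2k$, so the pairs with $|i-i'|\le k$ contribute at most $Ck/n$. For $i'>i+k$, let
\[
\bs z=\frac{\big(U_{(i)},\;U_{(i')}-U_{(i+k)},\;1-U_{(i'+k)}\big)}{1-S_i-S_{i'}} .
\]
The product $\xi_i\xi_{i'}$ is a function of $(\bs z,S_i,S_{i'})$ bounded by $Cm^2S_iS_{i'}$. Neither this function nor the law of $(S_i,S_{i'})$ depends on $(i,i')$. The vector $\bs z$ is independent of $(S_i,S_{i'})$ and is Dirichlet with parameters
\[
(N_1+1,N_2+1,N_3+1):=(i,\;i'-i-k,\;n+1-i'-k).
\]
As $(i,i')$ varies, $(N_1,N_2,N_3)$ runs over all nonnegative integer triples with sum $M=n-2k-2$. The Dirichlet density at $\bs z$ equals $(M+1)(M+2)$ times the multinomial$(M,\bs z)$ probability of this triple. We sum over $(i,i')$ inside the integral and apply Proposition~\ref{prop:char}. With $\lambda=8M/k^2\ge4m/k$, this gives
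\begin{align*}
\frac1{n^2}\Big|\sum_{i'>i+k}\omega_i\omega_{i'}\E\xi_i\xi_{i'}\Big|
&\le C\sum_{t,t'=1}^{k-1}\int\big|z_1e((t+t')/k)+z_2e(t'/k)+z_3\big|^M\,dz_1dz_2\\
&\le C\sum_{t,t'=1}^{k-1}\int\exp\Big(-\lambda\big[z_1z_2\langle t\rangle^2+z_2z_3\langle t'\rangle^2+z_1z_3\langle t+t'\rangle^2\big]\Big)dz_1dz_2,
\end{align*}
where the integrals are over the simplex. On the region $z_s\ge1/3$, keep the two terms containing $z_s$ and integrate over the other two coordinates. The result is at most $\rho(t_1)\rho(t_2)$, where $\rho(t)=\min\{1,3/(\lambda\langle t\rangle^2)\}$ and $t_1,t_2$ are two of $t,t',t+t'$. Any two of these determine $(t,t')$ modulo $k$, and one of the two is $t$ or $t'$. The three regions cover the simplex, so the last sum is at most
\[
3\sum_{t=1}^{k-1}\rho(t)\sum_{t=0}^{k-1}\rho(t)\le\frac C\lambda\Big(1+\frac1\lambda\Big)\le\frac{Ck}m .
\]
The lemma now follows from \eqref{eqn:split}.
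\end{proof}

\begin{lemma}[Dimension two]\label{lem:up2}
If $b\ge k$, then $V_2(n,m)\le C(1/k+k^2/b^2)$.
\end{lemma}
Let $A_1,\dots,A_b$ be the $1$-level hyperrectangles, and put
\[
T_s=\frac1m\sum_{I\subset A_s}\phi\big(mP(I)\big),\qquad T=\sum_{s=1}^bT_s .
\]
For any strip $A=J\times\R$, with $J$ an interval, define the measures $P_A=P(J\times\cdot)$ and $Q_A=Q(J\times\cdot)$ on $\R$, and let
\[
H_A(x)=\{y>x:\,Q_A((x,y])\le1/m\},\qquad f_A(x)=\phi\big(mP_A(H_A(x))\big),\qquad\Phi(A)=\int f_A\,dQ_A .
\]
Note that $|f_A|\le KL$. The proof rests on two intermediate inequalities:
\begin{itemize}
\item[(a)] $|\Phi(A)-\Phi(A')|\le2KL\,Q(A\triangle A')$ for all strips $A$ and $A'$;
\item[(b)] $\big\|\E[T|\F_1]-\sum_{s<b}\Phi(A_s)\big\|_2\le C(k^{-1/2}+k/b)$.
\end{itemize}

\begin{proof}[Proof of \emph{(a)}]
Comparing both strips with their intersection, we may assume $A\subset A'$. Let $\nu=Q_{A'}-Q_A$, and write $H=H_A(x)$ and $H'=H_{A'}(x)$, so that $H'\subset H$. Either $H'=H=(x,\infty)$, or $Q_{A'}(H')=1/m\ge Q_A(H)$. In both cases $Q_A(H\setminus H')\le\nu(H')$. Hence
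\[
P_{A'}(H')-P_A(H)=(P_{A'}-P_A)(H')-P_A(H\setminus H')
\]
is a difference of two numbers in $[0,L\nu(H')]$, and $|f_{A'}(x)-f_A(x)|\le KLm\,\nu(H_{A'}(x))$. For each $y$, the set $\{x:y\in H_{A'}(x)\}$ has $Q_A$-measure at most $1/m$. Fubini's theorem gives $\int|f_{A'}-f_A|\,dQ_A\le KL\nu(\R)$. Adding $\int|f_{A'}|\,d\nu\le KL\nu(\R)$ proves (a).
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
Since $|T_s|\le KLQ(A_s)$, we have $\|T_b\|_2\le C/b$. Let $s<b$, $A=A_s$ and $N=bk$. Given $\F_1$, the strip $A$ holds one fixed sample and $N-1$ i.i.d.\ samples. For $l\in[b-1]$, let $Z_l$ be the second coordinate of rank $lk$ among the i.i.d.\ samples. The cut $a_l$ lies between $Z_l$ and its predecessor, so $\E[Q_A((a_l,Z_l])|\F_1]\le Q(A)/N$. If $I\subset A$ has second side $(a_l,a_{l+1}]$, then
\[
Q_A\big((a_l,a_{l+1}]\,\triangle\,H_A(Z_l)\big)\le|Q(I)-1/m|+2Q_A((a_l,Z_l]).
\]
The lowest hyperrectangle $I$ of $A$ contributes at most $KLQ(I)$ to $|T_s|$. Summing over the strips and using Lemma~\ref{lem:cuts}(b) and $b\ge k$, we obtain
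\begin{equation}\label{eqn:windows}
\Big\|\E[T|\F_1]-\sum_{s<b}\frac1m\sum_{l<b}\E[f_{A_s}(Z_l)|\F_1]\Big\|_2\le Ck^{-1/2},
\end{equation}
where $Z_l$ is taken in the strip $A_s$.

The conditional density of $F_A(Z_l)$ at $u$ is $(N-1)\PP\{1+\Bin(N-2,u)=lk\}$. Thus
\[
\frac1m\sum_{l<b}\E[f_A(Z_l)|\F_1]=\frac{N-1}n\int_0^1f_A\big(F_A^{-1}(u)\big)\big(1+\E\omega_{1+\Bin(N-2,u)}\big)du .
\]
By Proposition~\ref{prop:char},
\[
\int_0^1\big|\E\omega_{1+\Bin(N-2,u)}\big|du\le\sum_{t=1}^{k-1}\int_0^1\exp\Big(-\frac{8(N-2)u(1-u)\langle t\rangle^2}{k^2}\Big)du\le\frac{Ck^2}N=\frac{Ck}b .
\]
Also $(N-1)/n=1/b-1/n$ and $\Phi(A)=Q(A)\int_0^1f_A(F_A^{-1}(u))du$. So the $s$-th term in \eqref{eqn:windows} differs from $\Phi(A_s)$ by at most $C(k/b^2+1/n+|Q(A_s)-1/b|)$. Summing over $s$ and using Lemma~\ref{lem:cuts}(b) proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up2}]
By Lemma~\ref{lem:cuts}(c), $\|\Dh-T\|_2\le Kk^{-1/2}$. The $T_s$ are independent given $\F_1$, so
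\[
\E\Var(T|\F_1)\le C\sum_s\E\, Q(A_s)^2\le C/b\le C/k .
\]
Let $A_s^*$ be the deterministic strips cut at the quantiles of $Q$. Lemma~\ref{lem:cuts}(a) with $l'=0$ gives $\|\sum_sQ(A_s\triangle A_s^*)\|_2\le Cb/\sqrt n=Ck^{-1/2}$. By (a) and (b), $\E[T|\F_1]$ is within $C(k^{-1/2}+k/b)$ in norm of the constant $\sum_{s<b}\Phi(A_s^*)$. These bounds prove the lemma.
\end{proof}

\section{Lower bounds of the variance}\label{sec:lower}
In this section, we construct pairs for which the preceding bounds are attained. Let
\[
\theta=1-\frac1L,\qquad h(\sigma)=\frac2\pi\sin\pi\sigma,\qquad\kappa=\frac{\phi(1+2\theta/\pi)+\phi(1-2\theta/\pi)}2-\phi(1).
\]
Assumption~\ref{ass:phi} implies $\kappa>0$. For every integer $l$,
\begin{equation}\label{eqn:cos}
\int_{l-1+\sigma}^{l+\sigma}\cos(\pi x)\,dx=(-1)^lh(\sigma).
\end{equation}
Unit intervals therefore miss the oscillation $\cos\pi x$ when their displacement $\sigma$ is $0$, and detect it when $\sigma=\pm1/2$. We use this fact in two ways. An oscillation in $q$ passes the displacement of the cuts on to the next coordinate and amplifies it. An oscillation in $p/q$ turns the final displacement into a change of $\Dh$.

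\begin{lemma}[Amplification through $j$ levels]\label{lem:cascade}
There is a constant $C_1\ge100$ with the following property. Let $j\in[d]$ and $0<B\le b$, with $B=b$ if $j=1$. Let $w$ be an even integer, and suppose that
\begin{equation}\label{eqn:hyp}
C_1\max\{1,\,bk^{-1/2}\}\le w\le B/3,\qquad C_1Bb^j\le n .
\end{equation}
Then some pair in $\mathscr P_L$ satisfies
\[
\sqrt{\Var\Dh}\ge c\,\frac wb\,\min\Big\{1,\frac{Bb^{j-1}}{\sqrt n}\Big\}.
\]
\end{lemma}
We introduce a small constant $\eta>0$, to be fixed at the end of the proof, and require $C_1\ge4\eta^{-4}$. Constants implied by $O(\cdot)$ do not depend on $\eta$ or $C_1$. Put $B_i=b$ for $i<j$ and $B_j=B$. The intended displacement at level $i\in[j]$ is
\[
u_i=\max\Big\{\frac12\prod_{s=i+1}^j\frac{10}{B_s},\;\;\frac1{\eta^2}\Big(\frac{B_ib^i}n\Big)^{1/2}\Big\}.
\]
From level $i-1$ to level $i$, the two terms are multiplied by $B_i/10$ and $\sqrt{B_i}$, respectively. Since $B_i\ge100$, \eqref{eqn:hyp} gives $u_1\le\dots\le u_j=1/2$ and $u_i/u_{i-1}\le B_i/10$. Define $\beta_1=u_1$ and $\beta_i=u_i/h(u_{i-1})$ for $i\ge2$. As $h(\sigma)\ge\sigma$ on $[0,1/2]$, we have $\beta_iu_{i-1}\le u_i$ for $i\ge2$, and $\beta_i\le B_i/10$ for all $i$.

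Fix a smooth function $\Lambda$ that vanishes outside $[0,1]$, equals $1$ on $[1/4,3/4]$, and has $|\Lambda'|\le5$. Let $\Lambda_i(x)=\Lambda(x/B_i)$. Choose intervals $W_i\subset[B_i/4,3B_i/4]$ with endpoints in $\mathbb Z+1/2$, such that $|W_i|\ge b/4$ for $i<j$ and $|W_j|=w$. Let $W=\prod_{i\le j}W_i\times\R^{d-j}$. For $t\in[0,1]$, define on $[0,b]^d$
\begin{align*}
q_t(\x)&=b^{-d}\big(1+t\beta_1\Lambda_1'(x_1)\big)\prod_{i=2}^j\big(1+\beta_i\cos(\pi x_{i-1})\Lambda_i'(x_i)\big),\\
p_t(\x)&=q_t(\x)\big(1+\theta\cos(\pi x_j)\bs 1_W(\x)\big).
\end{align*}
The $i$-th factor of $q_t$ lies in $[1/2,3/2]$ and has average $1$ in $x_i$, so $q_t$ is a density. It equals $b^{-d}$ on $W\cap[0,b]^d$, and $w$ is even, so $p_t$ is a density as well. The pair belongs to $\mathscr P_L$. Under $q_t$ the set $W$ has mass
\[
\mu:=b^{-j}\prod_{i\le j}|W_i|\ge4^{1-d}w/b .
\]
Write $\E_t$ and $\Var_t$ for moments under $(p_t,q_t)$. Call an index $(l_1,\dots,l_j)$ \emph{admissible} if $[l_i-2,l_i+1]\subset W_i$ for all $i$. We prove three intermediate statements:
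\begin{itemize}
\item[(a)] Let $t\in\{0,1\}$, and let $A$ be the $j$-level hyperrectangle with a given admissible index. With probability $1-O(\eta^2)$,
\[
A\subset W,\qquad Q(A)=b^{-j}(1+O(\eta)),\qquad\frac{P(A)}{Q(A)}=1\pm(-1)^{l_j}\frac{2\theta t}\pi+O(\eta),
\]
where the sign depends only on $l_1,\dots,l_{j-1}$;
\item[(b)] $\E_t\Dh=\phi(1)+\mu\big[t\kappa+O(\eta+1/w)\big]+O(k^{-1/2})$ for $t\in\{0,1\}$;
\item[(c)] $|\E_1\Dh-\E_0\Dh|\le3\lceil10u_1\sqrt n/b\rceil\,\sup_t(\Var_t\Dh)^{1/2}$.
\end{itemize}

\begin{proof}[Proof of \emph{(a)}]
Write $A=\prod_{i\le j}J_i\times\R^{d-j}$ with $J_i=(a_i^-,a_i^+]$. Let $F_i$ be the distribution function of $x_i$ under $q_t$, conditioned on the $(i-1)$-level hyperrectangle containing $A$. Since $l_i\le B_i$ and $B_ib^i/n\le\eta^4u_i^2$, Lemma~\ref{lem:cuts}(a) and Chebyshev's inequality show that, with probability $1-O(\eta^2)$,
\begin{equation}\label{eqn:good}
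|bF_i(a_i^-)-(l_i-1)|\le\eta u_i,\qquad|bF_i(a_i^+)-l_i|\le\eta u_i\qquad\forall i\in[j].
\end{equation}
On this event we show by induction that
\begin{equation}\label{eqn:disp}
a_i^-=l_i-1+\sigma_i+O(\eta u_i),\qquad a_i^+=l_i+\sigma_i+O(\eta u_i),\qquad\sigma_i=\pm tu_i,
\end{equation}
with a sign determined by $l_1,\dots,l_{i-1}$. For small $\eta$, \eqref{eqn:disp} implies $J_i\subset W_i$.

Let $\tau_0=t$, and let $\tau_i$ be the average of $\cos\pi x$ over $J_i$. Suppose \eqref{eqn:disp} holds below level $i$. Then the marginal density of $(x_1,\dots,x_{i-1})$ is constant on $\prod_{s<i}J_s$, and hence
\[
bF_i(x)=x+\beta_i\tau_{i-1}\Lambda_i(x),\qquad x\in[0,b].
\]
For $i=1$ we have $\beta_1\tau_0=tu_1$. For $i\ge2$, \eqref{eqn:cos} gives $\tau_{i-1}=(-1)^{l_{i-1}}h(\sigma_{i-1})+O(\eta u_{i-1})$. As $t\in\{0,1\}$, the choice of $\beta_i$ yields $\beta_i\tau_{i-1}=\pm tu_i+O(\eta u_i)$. Let $y$ be within $\eta u_i$ of $l_i-1$ or $l_i$. The point $y-\beta_i\tau_{i-1}$ lies in $[l_i-2,l_i+1]$, where $\Lambda_i=1$, so it solves $bF_i(x)=y$. The solution is unique because $F_i$ is strictly increasing on $[0,b]$. Thus \eqref{eqn:good} gives \eqref{eqn:disp} at level $i$.

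Finally, $Q(A)=b^{-j}\prod_i|J_i|$ and $P(A)/Q(A)=1+\theta\tau_j$. Statement (a) follows from \eqref{eqn:cos}, \eqref{eqn:disp} and $u_j=1/2$.
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
By Lemma~\ref{lem:cuts}(b) and (c), $\Dh$ is within $O(k^{-1/2})$ in norm of $\sum_IQ(I)\phi(P(I)/Q(I))$. The densities do not depend on $x_{j+1},\dots,x_d$ within the cube, so this sum equals
\[
\phi(1)+\sum_AQ(A)\Big[\phi\Big(\frac{P(A)}{Q(A)}\Big)-\phi(1)\Big],
\]
where $A$ runs over the $j$-level hyperrectangles. Call $A$ good if its index is admissible and \eqref{eqn:good} holds. There are $\prod_i(|W_i|-3)$ admissible indices, and the sign in (a) alternates with $l_j$. So the good hyperrectangles contribute $\mu[t\kappa+O(\eta+1/w)]$ in expectation. They also cover $W$ except for a set of expected mass $\mu\,O(\eta+1/w)$. Every other term is at most $K|P(A)-Q(A)|\le KQ(A\cap W)$ in absolute value, which proves (b).
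\end{proof}

\begin{proof}[Proof of \emph{(c)}]
We use the argument of \citet{chapman1951}. We have $p_t/p_s=q_t/q_s$ and $|q_t/q_s-1|\le10|t-s|u_1/b$. If the last quantity is at most $n^{-1/2}$, then the $\chi^2$-divergence between the laws of all $2n$ samples is at most $(1+1/n)^{2n}-1\le9$. The Cauchy-Schwarz inequality then gives $|\E_t\Dh-\E_s\Dh|\le3(\Var_s\Dh)^{1/2}$. Divide $[0,1]$ into $\lceil10u_1\sqrt n/b\rceil$ equal steps and add these inequalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
By \eqref{eqn:hyp}, $1/w\le1/C_1$ and $k^{-1/2}\le4^{d-1}\mu/C_1$. Choose $\eta$ small and then $C_1$ large, so that (b) gives $\E_1\Dh-\E_0\Dh\ge\kappa\mu/2\ge cw/b$. The definition of $u_1$ gives $u_1/b\le C/(Bb^{j-1})+\eta^{-2}n^{-1/2}$. Now apply (c).
\end{proof}

When $d=1$ and $m$ is large, the variance is instead accumulated over many independent blocks.

\begin{lemma}[Independent blocks]\label{lem:blocks}
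If $k$ is large enough and $m\ge k/C_1$, then $V_1(n,m)\ge ck/m$.
\end{lemma}
\begin{proof}
On $[0,m]$, let $q=1/m$ and $p=(1+\theta\cos\pi x)/m$. Let $B=\lfloor k/(4C_1)\rfloor$ and $S=\lfloor(m-1)/B\rfloor\ge m/(2B)$. The points $0,a_B,\dots,a_{SB}$ delimit $S$ blocks of $B$ intervals each. Let $\mathcal H$ be the $\sigma$-field they generate, and let $T_s$ be the average of $\psi(mP(I))$ over the $s$-th block. Given $\mathcal H$, the blocks and the remaining intervals are independent. By \eqref{eqn:split},
\begin{equation}\label{eqn:blocks}
\Var\Dh\ge\frac{B^2}{m^2}\sum_{s=1}^S\E\Var(T_s|\mathcal H).
\end{equation}
Write a block as $(x,x+B+y]$. By Lemma~\ref{lem:cuts}(a), there is a constant $y_0$ such that $|y|\le y_0$ with probability at least $1/2$. We claim that $\Var(T_s|\mathcal H)\ge c$ whenever $|y|\le y_0$ and $k$ is large. With \eqref{eqn:blocks}, this proves the lemma.

Suppose the claim is false. Then the conditional variance tends to zero along a sequence with $k\to\infty$, $y\to y_\infty$, and $x\to x_\infty$ modulo $2$. Conditionally, the $l$-th cut of the block is $x+l+\Delta_l$, where $\Delta_l=(B+y)U_{(lk)}-l$. Here $U_{(r)}$ are the order statistics of $Bk-1$ uniform variables, with $U_{(0)}=0$ and $U_{(Bk)}=1$. The uniform quantile process converges weakly, in the uniform norm, to a Brownian bridge $\mathbb B$ \citep{shorack1986}. Hence $z\mapsto\Delta_{\lfloor zB\rfloor}$ converges weakly to $y_\infty z+(4C_1)^{-1/2}\mathbb B(z)$. In particular, $\max_l|\Delta_l-\Delta_{l-1}|\to0$ in probability. By \eqref{eqn:cos}, the $l$-th interval $I$ of the block has
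\[
mP(I)=1+(-1)^l\theta h(x+\Delta_l)+O(|\Delta_l-\Delta_{l-1}|).
\]
Pairing consecutive intervals and using \eqref{eqn:psi}, we find that $T_s$ converges in law to
\[
\int_0^1f\Big(x_\infty+y_\infty z+\frac{\mathbb B(z)}{\sqrt{4C_1}}\Big)dz,\qquad f(\sigma):=\frac{\phi(1+\theta h(\sigma))+\phi(1-\theta h(\sigma))}2 .
\]
The function $f$ is bounded and continuous, and $f(1/2)-f(0)=\kappa$. The support of $\mathbb B$ contains every continuous function that vanishes at $0$ and $1$. So the integral falls in any neighborhood of $f(0)$, and in any neighborhood of $f(1/2)$, with positive probability. A sequence whose variances tend to zero cannot have such a limit.
\end{proof}

\section{Variance of the $\phi$-divergence estimator}\label{sec:main}
\begin{theorem}[Worst-case variance of the $\phi$-divergence estimator]\label{thm:main}
Let Assumption~\ref{ass:phi} hold, and let $v_d$ be given by \eqref{eqn:v}. There are positive constants $c$, $C$ and $C_0$, depending only on $d$, $L$ and $\phi$, such that if $m\ge C_0$ and $n/m\ge C_0$, then
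\[
c\,v_d(n,m)\le V_d(n,m)\le C\,v_d(n,m).
\]
\end{theorem}
\begin{proof}
We have $n/m^2=k/m$, and for $d=2$ we have $n^2/m^3+m/n=k^2/b^2+1/k$. In dimensions one and two respectively, these quantities exceed $1$ when $b<k$. The upper bound therefore follows from Lemmas~\ref{lem:general}, \ref{lem:up1} and~\ref{lem:up2}.

For the lower bound, apply Lemma~\ref{lem:cascade} with $B=b$ and an even $w\in[b/4,b/3]$. For large $C_0$, this gives
\begin{equation}\label{eqn:levelj}
V_d(n,m)\ge c\min\{1,b^{2j}/n\}\qquad\text{for every }j\in[d]\text{ with }C_1b^{j+1}\le n .
\end{equation}
If $C_1b\le k$, we may take $j=d$, and we are done. Now assume $C_1b>k$.

If $d=1$, apply Lemma~\ref{lem:blocks}. If $d\ge2$, we may take $j=d-1$ in \eqref{eqn:levelj}, since $k\ge C_1$. For $d\ge3$ this gives $V_d\ge c$, because $b^{2(d-1)}\ge b^{d+1}>n/C_1$.

For $d=2$ it gives $V_2\ge c/k$, and it remains to show $V_2\ge ck^2/b^2$. If $k/b<4C_1^2k^{-1/2}$, this follows from $V_2\ge c/k$. Otherwise \eqref{eqn:hyp} holds with $j=2$, $B=k/C_1$ and an even $w\in[B/4,B/3]$. Since $Bb/\sqrt n=\sqrt k/C_1\ge1$, Lemma~\ref{lem:cascade} gives $V_2\ge ck^2/b^2$.
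\end{proof}

\begin{remark}
Inequality \eqref{eqn:subgauss} would imply $\Var\Dh=O(1/n)$, whereas $nv_d(n,m)\to\infty$ whenever $m\to\infty$ and $n/m\to\infty$. Moreover $|\Dh|\le K$. So when $v_d$ is of constant order, some pair has $\PP\{|\Dh-\E\Dh|>c\}\ge c$, however large $n$ is.
\end{remark}

\begin{corollary}\label{cor:kl}
Let $\phi(t)$ be $t\log t$, $(\sqrt t-1)^2$ or $(t-1)^2$. Then the conclusion of Theorem~\ref{thm:main} holds for $m\ge C_0$ and $n/m\ge C_0\log n$.
\end{corollary}
\begin{proof}
Let $\bar\phi$ agree with $\phi$ on $[1/(2L),2L]$ and follow the tangent lines outside. It satisfies Assumption~\ref{ass:phi}. We use the relative Vapnik-Chervonenkis inequalities \citep[Theorem~5.1]{bbl2005}. For a probability measure $\nu$, they imply that with probability at least $1-\delta$, every hyperrectangle $I$ satisfies
\[
\big|\sqrt{\nu_n(I)}-\sqrt{\nu(I)}\big|\le2\sqrt{\frac{2d\log(2n+1)+\log(8/\delta)}n}.
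\]
Apply this to $P$ and $Q$ with $\delta=n^{-10}$. The right side is then at most $C(C_0m)^{-1/2}$. Since $Q_n(I)=1/m$, for large $C_0$ we get $mP_n(I)\in[1/(2L),2L]$ for all $I\in\mathcal I$, with probability at least $1-2n^{-10}$. On this event the estimators built from $\phi$ and $\bar\phi$ coincide. Both are always bounded by $Cn^2$, so their standard deviations differ by $O(n^{-3})$. This is negligible because $v_d\ge1/n$.
\end{proof}

The densities in Section~\ref{sec:lower} oscillate quickly relative to the size of their support. We next consider the regularity conditions of \citet{luo2018}.

\begin{assumption}\label{ass:smooth}
The measures $P$ and $Q$ have $L_1$-Lipschitz densities with $p\le Lq$, and each gives mass less than $c_0r^{-\alpha}$ to $\{\|\x\|>r\}$ for every $r>0$.
\end{assumption}

\begin{theorem}[Variance for Lipschitz densities]\label{thm:smooth}
Let Assumption~\ref{ass:phi} hold and let $\alpha>0$. There are constants $L_1=L_1(d)$, $c_0=c_0(d,\alpha)$ and $C_2=C_2(d,L,\phi)$ with the following property. If $m\ge C_2$ and $n\ge C_2m^{1+1/d}$, then some pair in $\mathscr P_L$ satisfies Assumption~\ref{ass:smooth} and has $\Var\Dh\ge cm^{1/d}/n$.
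\end{theorem}
\begin{proof}
We have $k\ge C_2b$, so \eqref{eqn:hyp} holds with $j=1$, $B=b$ and an even $w\in[\sqrt b,\sqrt b+2]$. The proof of Lemma~\ref{lem:cascade} gives a pair $(p_t,q_t)$ with $\Var\Dh\ge cw^2/n\ge cb/n$. The estimator is invariant under increasing transformations of each coordinate. We use such a transformation to stretch $W_1$.

Let $f_2,\dots,f_d$ be the symmetric triangular density on $[-1,2]$. Let $f_1$ be supported on $[-1,2]$ and piecewise linear, with knots $-1,-\frac12,0,1,\frac32,2$. Let it vanish at $-1$ and $2$ and equal $w/b$ on $[0,1]$. Choose its values at $-\frac12$ and $\frac32$ so that it is a density whose distribution function $F_1$ satisfies $bF_1([0,1])=W_1$. These values lie in $[1/3,3/2]$, because $W_1\subset[b/4,3b/4]$ and $w\le b/3$. Let $F_i$ be the distribution function of $f_i$, and substitute $x_i=bF_i(y_i)$. The densities become
\[
q(\bs y)=\Big(1+\frac{tu_1}b\Lambda'(F_1(y_1))\Big)\prod_{i=1}^df_i(y_i),\qquad p(\bs y)=q(\bs y)\big(1+\theta\cos(\pi bF_1(y_1))\bs 1_{[0,1]}(y_1)\big).
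\]
The density $q$ is Lipschitz with a constant depending only on $d$. The last factor of $p$ is bounded by $2$ and is $\pi w$-Lipschitz. It varies only on $0\le y_1\le1$, where $q\le2w/b$. Since $w^2/b\le4$, the density $p$ is also Lipschitz with a constant depending only on $d$. The tail condition holds because the support is $[-1,2]^d$.
\end{proof}

\section{Concentration of a shift averaged estimator}\label{sec:shift}
The lower bounds use the fact that the cuts sit at prescribed ranks. In this section, we average over all cyclic shifts of these ranks, and we partition the pooled sample so that every cell holds a fixed number of points. Both devices have precedents. Averaging over shifts underlies the histograms of \citet{scott1985} and the tests based on overlapping spacings \citep{cressie1976,jammalamadaka1989}. Label counts in the pooled sample were used with nearest neighbors by \citet{noshad2017}.

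Let $g(u)=2(1-u)\phi(u/(1-u))$ for $0\le u\le L/(L+1)$, and extend $g$ continuously by a constant to $[0,1]$. Let $K_g$ be its Lipschitz constant.

\begin{definition}
Let $S$ be a set of samples. Sort it by the $i$-th coordinate, breaking ties by a fixed ordering of the sample labels, and close the order into a cycle. An \emph{$i$-window} of $S$ is a run of $|S|/b$ consecutive points of this cycle; there is one for each starting point. Define
\[
\Gamma_d(S)=g\Big(\frac{\#\{j:\bs X_j\in S\}}{|S|}\Big),\qquad\Gamma_{i-1}(S)=\frac1{|S|}\sum_{i\text{-windows }S'\text{ of }S}\Gamma_i(S')\quad(i\in[d]),
\]
where $\Gamma_i$ is applied to sets of size $2n/b^i$. The \emph{shift averaged estimator} $\Dt$ is the value of $\Gamma_0$ on the pooled sample of size $2n$.
\end{definition}

\begin{theorem}[Concentration of the shift averaged estimator]\label{thm:shift}
Let $\phi$ be Lipschitz on $[0,L]$, and let $b\ge2$ and $k\ge1$.
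\begin{itemize}
\item[\emph{(a)}] For arbitrary probability measures $P$ and $Q$ and every $\varepsilon>0$,
\[
\PP\big\{|\Dt-\E\Dt|>\varepsilon\big\}\le2\exp\Big(-\frac{n\varepsilon^2}{4^dK_g^2}\Big).
\]
\item[\emph{(b)}] Under Assumption~\ref{ass:smooth}, with $C$ depending also on $L_1$, $c_0$ and $\alpha$,
\[
\big|\E\Dt-D_\phi(P\|Q)\big|\le C\Big(m^{-\frac{\alpha}{d(2\alpha+d+1)}}+\sqrt{\frac{m\log n}n}\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) We show by downward induction that exchanging one point of $S$ changes $\Gamma_i(S)$ by at most $\gamma_i/|S|$, where $\gamma_i=(2^{d-i+1}-1)K_g$. This is clear for $i=d$. Assume it for $i$. Let $S=S_0\cup\{z\}$ and $S'=S_0\cup\{z'\}$ have $N$ points, and put $r=N/b$.

For each starting point in $S_0$, compare the $i$-window of $S$ with the run of $r$ points of $S_0$ that has the same start. They coincide unless the start is one of the $r-1$ predecessors of $z$, in which case they differ by one exchange. The same holds for $S'$. The windows starting at $z$ and $z'$ have values differing by at most $K_g$, since $\Gamma_i$ is an average of values of $g$. Therefore
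\[
N|\Gamma_{i-1}(S)-\Gamma_{i-1}(S')|\le2(r-1)\frac{\gamma_i}r+K_g\le\gamma_{i-1}.
\]
So changing one of the $2n$ independent samples changes $\Dt$ by at most $\Delta=2^dK_g/n$. The inequality of \citet{mcdiarmid1989} bounds the probability in (a) by $2\exp(-2\varepsilon^2/(2n\Delta^2))$, as claimed.

(b) Let $\mathscr A$ be the family of nested partitions in which every $(i-1)$-level set is split in the $i$-th coordinate, by arbitrary cuts $a_1<\dots<a_b$, into $b-1$ bounded intervals and the union of the two outer rays. The windows of $S$ whose starting ranks agree modulo $|S|/b$ form a partition of $S$. Hence $\Dt$ is almost surely an average of sums
\[
\sum_{I\in\pi}\Psi\big(P_n(I),Q_n(I)\big),\qquad\Psi(x,y):=\frac{x+y}2\,g\Big(\frac x{x+y}\Big),
\]
over partitions $\pi\in\mathscr A$ with $P_n(I)+Q_n(I)=2/m$ for all $I\in\pi$. With $\Psi(0,0)=0$, the function $\Psi$ is Lipschitz and positively homogeneous on $[0,\infty)^2$, and $D_\phi(P\|Q)=\int\Psi(p,q)\,d\x$.

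Let $\zeta=\sup_{\pi\in\mathscr A}\sum_{I\in\pi}(|P_n(I)-P(I)|+|Q_n(I)-Q(I)|)$. Each $\pi$ has $m$ cells and at most $2m$ cuts, so $\mathscr A$ induces at most $(2n+1)^{2m}$ partitions of $2n$ points. By Lemma~1 of \citet{lugosi1996}, the supremum for each of the two measures exceeds $t$ with probability at most $4(2n+1)^{2m}2^m\exp(-nt^2/32)$. Thus $\E\zeta\le C\sqrt{m\log n/n}$. Replacing $(P_n,Q_n)$ by $(P,Q)$ changes each sum by at most $C\zeta$.

It remains to bound $\mathcal E(I):=|\Psi(P(I),Q(I))-\int_I\Psi(p,q)\,d\x|$. Fix $R,\ell>0$ and let $H_R=[-R,R]^d$. Call $I$ \emph{long} if one of its sides is a union of rays or meets $[-R,R]$ in length greater than $\ell$. Each split produces at most $1+2R/\ell$ such sides, so there are at most $d(1+2R/\ell)m/b$ long cells. Their total $(P+Q)$-mass is at most $2d(1+2R/\ell)/b+\zeta$, and $\mathcal E(I)\le C(P+Q)(I)$ for every $I$. If $I$ is not long, then $p$ and $q$ vary by at most $L_1\sqrt d\,\ell$ on $I\cap H_R$, so
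\[
\mathcal E(I)\le C(P+Q)(I\setminus H_R)+C\ell\,\mathrm{vol}(I\cap H_R).
\]
Summing over $I$ and averaging over the partitions, we obtain
\[
|\Dt-D_\phi(P\|Q)|\le C\Big(\zeta+R^{-\alpha}+\ell R^d+\frac{1+R/\ell}b\Big).
\]
Choose $R=b^{1/(2\alpha+d+1)}$ and $\ell=R^{-\alpha-d}$, and take expectations.
\end{proof}

\begin{remark}
Under Assumption~\ref{ass:smooth}, the estimator $\Dt$ has error at most $\varepsilon$ with probability $1-\delta$ for $m\asymp\varepsilon^{-d(2\alpha+d+1)/\alpha}$ and $n\asymp\varepsilon^{-2}[m\log(1/\varepsilon)+\log(1/\delta)]$. For comparison, the guarantee of \citet{luo2018} for $\Dh$ asks for at least order $m^{d+1/d+3}$ samples. On $\mathscr P_L$, Theorem~\ref{thm:shift} also covers the KL and Hellinger divergences, since replacing $\phi$ by the function $\bar\phi$ of Corollary~\ref{cor:kl} leaves the divergence unchanged.
\end{remark}

\section{Concluding Remarks}
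We have determined the order of the worst-case variance of the equal-mass partition estimator in every dimension. All variance beyond order $1/n$ comes from the joint motion of the cuts, and it disappears when the pooled sample is partitioned and the shifts are averaged. The extremal pairs depend on $n$ and $m$, so the lower bounds do not conflict with consistency for a fixed pair. Under Assumption~\ref{ass:smooth} with fixed constants, Theorem~\ref{thm:smooth} rules out \eqref{eqn:subgauss}, but we have not determined the exact order of the variance on that smaller class.

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2005)]{bbl2005}
Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375.

\bibitem[Boucheron et~al.(2013)]{blm2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

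\bibitem[Chapman and Robbins(1951)]{chapman1951}
Chapman, D.~G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics}, 22:581--586.

\bibitem[Cressie(1976)]{cressie1976}
Cressie, N. (1976). On the logarithms of high-order spacings. \emph{Biometrika}, 63:343--355.

\bibitem[Gessaman(1970)]{gessaman1970}
Gessaman, M.~P. (1970). A consistent nonparametric multivariate density estimator based on statistically equivalent blocks. \emph{Annals of Mathematical Statistics}, 41:1344--1346.

\bibitem[Jammalamadaka et~al.(1989)]{jammalamadaka1989}
Jammalamadaka, S.~R., Zhou, X., and Tiwari, R.~C. (1989). Asymptotic efficiencies of spacings tests for goodness of fit. \emph{Metrika}, 36:355--377.

\bibitem[Kiefer(1961)]{kiefer1961}
Kiefer, J. (1961). On large deviations of the empiric d.f.\ of vector chance variables and a law of the iterated logarithm. \emph{Pacific Journal of Mathematics}, 11:649--660.

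\bibitem[Liu et~al.(2012)]{liu2012}
Liu, H., Lafferty, J., and Wasserman, L. (2012). Exponential concentration for mutual information estimation with application to forests. In \emph{Advances in Neural Information Processing Systems 25}.

\bibitem[Lugosi and Nobel(1996)]{lugosi1996}
Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. \emph{Annals of Statistics}, 24:687--706.

\bibitem[Luo and Mehrotra(2018)]{luo2018}
Luo, F. and Mehrotra, S. (2018). A concentration result of estimating phi-divergence using data dependent partition. arXiv:1801.00852.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press.

\bibitem[Noshad et~al.(2017)]{noshad2017}
Noshad, M., Moon, K.~R., Sekeh, S.~Y., and Hero, A.~O. (2017). Direct estimation of information divergence using nearest neighbor ratios. In \emph{IEEE International Symposium on Information Theory}.

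\bibitem[Scott(1985)]{scott1985}
Scott, D.~W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Annals of Statistics}, 13:1024--1040.

\bibitem[Shorack and Wellner(1986)]{shorack1986}
Shorack, G.~R. and Wellner, J.~A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

\bibitem[Silva and Narayanan(2010)]{silva2010}
Silva, J. and Narayanan, S.~S. (2010). Information divergence estimation based on data-dependent partitions. \emph{Journal of Statistical Planning and Inference}, 140:3180--3198.

\bibitem[Singh and P\'oczos(2014)]{singh2014}
Singh, S. and P\'oczos, B. (2014). Exponential concentration of a density functional estimator. In \emph{Advances in Neural Information Processing Systems 27}. arXiv:1603.08584.

\bibitem[Stein and de~Frutos(2026)]{stein2026}
Stein, V. and de~Frutos, J.~M. (2026). Approximating $f$-divergences with rank statistics. arXiv:2601.22784.

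\bibitem[Tukey(1947)]{tukey1947}
Tukey, J.~W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Annals of Mathematical Statistics}, 18:529--539.

\bibitem[Wang et~al.(2005)]{wang2005}
Wang, Q., Kulkarni, S.~R., and Verd\'u, S. (2005). Divergence estimation of continuous distributions based on data-dependent partitions. \emph{IEEE Transactions on Information Theory}, 51:3064--3074.

\end{thebibliography}

\end{document}
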